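\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\pr{\text{pr}}
\def\var{\text{var}}
\def\I{\mathcal{I}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1 }

\begin{document}

\begin{center}
{\LARGE\bf Feature screening via Chatterjee's coefficient\\[2mm] without signal or moment conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Abstract}
\end{center}

Model-free feature screening examines one predictor at a time, and its theory usually assumes that the important predictors are marginally visible. For Chatterjee's coefficient in additive models, we replace this assumption by a theorem: the marginal coefficients add up to the joint coefficient, within constant factors. The components and the error distribution are arbitrary, the predictors have a Gaussian copula, and the constants depend only on its condition number. For independent predictors and a continuous or discrete response, we also bound the dependence lost in screening by a multiple of the square root of the sum of the discarded coefficients. Consequently, with $q$ active predictors among $p$ and a mild limit on oscillation, the XI-SIS procedure of Chen (2020) loses $O\{(q^2\log p/n)^{1/4}\}$. A matching lower bound shows that no joint, iterated or exhaustive procedure has a better worst-case rate.

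\medskip\noindent
\underline{\bf Short title}: Marginal and joint dependence

\section{Introduction}

When predictors far outnumber observations, it is common to rank them by a marginal measure of dependence and keep those at the top. The purpose is to retain what the predictors {\it jointly} say about the response. Whether a marginal ranking does so is the basic question about screening.

Fan and Lv (2008) ranked predictors by Pearson's correlation, Fan et al. (2011) by spline regressions, and Li et al. (2012) by distance correlation. Chen (2020) proposed XI-SIS, which uses the rank coefficient of Chatterjee (2021), for additive models with continuous or binary responses. The method performed well in simulations with oscillatory components and Cauchy errors. Chen et al. (2026) developed a version for censored data. Sure screening theorems of this kind assume a lower bound on the marginal utility of each active predictor. Likewise, the analysis of forward selection by Azadkia and Chatterjee (2021) assumes that every insufficient set can be improved by adding one predictor. Selection results tailored to additive models (e.g., Wahl 2014; Butucea and Stepanova 2017) require smooth components and Gaussian noise.

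For least squares with finite variances, marginal and joint signals are easily compared, because the regression function is a sum (see Guo and Zhang 2022). Chatterjee's coefficient is built from the probabilities $\pr(Y\ge t\mid X)$ instead. These contain interactions of every order even in an additive model, and without moments there is no normal approximation to control them.

In this paper we show that the interactions can never carry more than a fixed fraction of the dependence in an additive model with a continuous response. We then bound the dependence that screening discards, and prove that XI-SIS is minimax rate-optimal for this loss when the predictors are independent. To our knowledge, no lower bound of this generality on the marginal coefficients was previously available. The optimality contrasts with the low power of the coefficient against smooth local alternatives (Shi et al. 2022; Auddy et al. 2021).

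Section~\ref{sec2} gives the models, and Section~\ref{sec3} states the results. Section~\ref{sec4} contains examples that mark their limits, and Section~\ref{sec5} concludes. The theorems are proved in the appendices.

\section{Notation and Models}\label{sec2}

We assume that $X=(X_1,\dots,X_p)^\top$ has a Gaussian copula. That is, each $X_j$ is a strictly increasing function of the $j$th coordinate of a $N(0,\Sigma)$ vector, where $\Sigma$ is a correlation matrix with
\[
\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa .
\]
The case $\kappa=1$ is that of independent continuous predictors. Everything below is invariant under such transformations, so we take $X\sim N(0,\Sigma)$ in the proofs.

Let $\I\subset\{1,\dots,p\}$ have $q$ elements, and put $S=\sum_{j\in\I}f_j(X_j)$, where the $f_j$ are arbitrary real Borel functions. Let $\epsilon$ be any random variable independent of $X$. The first model is
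\begin{equation}\label{m1}
Y=S+\epsilon,\qquad Y\text{ has a continuous distribution}.
\end{equation}
The second, which contains the first, is
\begin{equation}\label{m2}
Y=g(S+\epsilon),\qquad g\text{ is nondecreasing and }Y\text{ is not constant}.
\end{equation}
A logistic $\epsilon$ and $g(x)=I(x>0)$ give the additive logistic model. Other choices give probit, ordinal and transformation models. We observe $n$ independent copies of $(X,Y)$. Primes denote independent copies, and $c,C$ denote positive constants that depend only on $\kappa$ and may change between lines.

\section{The Methodology and Main Results}\label{sec3}

\subsection{Chatterjee's coefficient in additive models}

Let $\mu$ be the law of $Y$. For $A\subset\{1,\dots,p\}$ define
\[
Q_A=\int\var\{\pr(Y\ge t\mid X_A)\}\,d\mu(t),\qquad
\delta=\int\var\{I(Y\ge t)\}\,d\mu(t),\qquad \xi_A=Q_A/\delta
\]
(Dette et al. 2013; Chatterjee 2021; Azadkia and Chatterjee 2021). Here $\delta=1/6$ if $Y$ is continuous. We write $Q_j=Q_{\{j\}}$, $\omega_j=\xi_{\{j\}}$ for the marginal coefficients, and $\xi=\xi_{\{1,\dots,p\}}$ for the joint coefficient. Our starting point is an exact formula.

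\begin{proposition}\label{range}
Let $Y=Z+W$ be continuous, where $Z$ is a function of $X_A$ and $W$ is independent of $X_A$. Let $R$ be the range of three independent copies of $W$, independent of $Z$ and $Z'$. Then
\[
\xi_A=\pr\left(|Z-Z'|>R\right).
\]
\end{proposition}

\noindent{\it Proof.} By definition, $\xi_A=6\,\pr\{W_0-(Z-Z')\le\min(W_1,W_2)\}-2$. Condition on $d=|Z-Z'|$ and on the ordered values $w_1\le w_2\le w_3$ of $W_0,W_1,W_2$. One of $Z,W$ has no atoms, so almost surely $d$ differs from $w_2-w_1$ and $w_3-w_1$. The sign of $Z-Z'$ and the position of $W_0$ give six equally likely cases. With the negative sign, the event occurs in $I(d<w_2-w_1)$ cases. With the positive sign, it occurs in $1+I(d>w_2-w_1)+I(d>w_3-w_1)$ cases. The total is $2+I(d>R)$. \hfill$\square$

\subsection{Feature Screening Method}

Sort the sample by the $j$th predictor, and let $Y_{(1)},\dots,Y_{(n)}$ be the responses in that order. With $r_i=\#\{l:Y_l\le Y_{(i)}\}$ and $\ell_i=\#\{l:Y_l\ge Y_{(i)}\}$, Chatterjee's estimator is
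\[
\widehat\omega_j=1-\frac{n\sum_{i<n}|r_{i+1}-r_i|}{2\sum_i\ell_i(n-\ell_i)} .
\]
XI-SIS keeps the set $\widehat\I$ of the $d$ predictors with the largest $\widehat\omega_j$, with ties broken arbitrarily. A usual choice is $d=[n/\log n]$. We measure the quality of a set $A$ by the dependence that it loses,
\[
L(A)=\xi-\xi_A\ \ge 0 .
\]
This loss vanishes exactly when $Y$ is conditionally independent of the other predictors given $X_A$ (Azadkia and Chatterjee 2021). It remains meaningful when some components are arbitrarily weak.

A finite-sample guarantee requires some limit on oscillation (cf. B\"ucher and Dette 2024). For instance, a component with independent random values on many more than $n^2$ equiprobable cells looks like noise to every procedure. We call $f_j$ {\it resolvable} if the real line can be partitioned into
\begin{itemize}
\item at most $n^{1/2}$ intervals on which $f_j$ is monotone, called arcs;
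\item any number of intervals on which $f_j$ is constant, called steps, each of $X_j$-probability at least $4/n$;
\item a remainder of $X_j$-probability at most $n^{-1/2}$.
\end{itemize}
The values of $f_j$ are unrestricted.

\subsection{Theoretical Results}

The first two theorems concern population quantities and do not need resolvability.

\begin{theorem}\label{t1}
Under model (\ref{m1}),
\[
c\,\xi\ \le\ \sum_{j\in\I}\omega_j\ \le\ \sum_{j=1}^p\omega_j\ \le\ \kappa\,\xi ,
\]
and $\sum_{j\in A}\omega_j\le\kappa\,\xi_A$ for every $A$. If $\kappa=1$, then $c\,\xi_A\le\sum_{j\in A}\omega_j\le\xi_A$ for every $A$.
\end{theorem}

The lower bound is the substantial part. Its constant does not depend on $p$, $q$, the components or the error law. It implies that the $d\ge q$ predictors with the largest $\omega_j$ always retain a fixed fraction of $\xi$, whatever cancellations the correlations produce. For independent predictors it implies more: for every $d$, the top $d$ predictors are within a universal factor of the best subset of size $d$.

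\begin{theorem}\label{t2}
Under model (\ref{m2}), the following hold for every $A$.
\begin{itemize}
\item[(a)] If $\kappa=1$, then $L(A)\le\frac52\left(\delta^{-1}\sum_{j\notin A}\omega_j\right)^{1/2}$.
\item[(b)] For any $\kappa$, $L(A)\le C\delta^{-1}\left\{\sum_{j\in\I\setminus A}(\xi_{A\cup\{j\}}-\xi_A)\right\}^{1/(4\kappa+2)}$.
\end{itemize}
\end{theorem}

Part (b) shows that forward selection cannot stall at the population level. If no single predictor raises $\xi_A$ by more than $\tau$, then $L(A)\le C\delta^{-1}(q\tau)^{1/(4\kappa+2)}$. This is a quantitative form of the property assumed by Azadkia and Chatterjee (2021). Part (a) rests on the inequality
\begin{equation}\label{gini}
E|h(S)-h(S')|\le5\Big[\sum_{j}\var\, E\{h(S)\mid X_j\}\Big]^{1/2},
\end{equation}
which we prove for every sum of independent variables and every nondecreasing $h:\mathbb R\to[0,1]$. Gotsman and Linial (1994) obtained a bound of this kind for threshold functions of random signs. For general product distributions, Blais et al. (2010) showed that threshold functions concentrate on low-order interactions, which does not by itself isolate the first order.

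\begin{theorem}\label{t3}
Suppose that all components are resolvable, $q\le d\le p$ and $p\ge3$. With probability at least $1-4/p$, the following hold.
\begin{itemize}
\item[(a)] Under model (\ref{m2}) with $\kappa=1$, $\ L(\widehat\I)\le C\delta^{-1}(q^2\log p/n)^{1/4}$.
\item[(b)] Under model (\ref{m1}) with any $\kappa$, $\ \xi_{\widehat\I}\ge c\,\xi-C(q^2\log p/n)^{1/2}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t4}
There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $(\log n)^2\le q\le n$ and $p\ge n^4$. For every procedure that returns a set $\widehat A$ of at most $n$ predictors, there is a model (\ref{m1}) with independent predictors, normal errors and $q$ resolvable components such that
\[
\pr\left[L(\widehat A)\ge c\min\left\{1,(q^2\log p/n)^{1/4}\right\}\right]\ge1/2 .
\]
\end{theorem}

In this range, and for independent predictors, screening with uniformly vanishing loss in model (\ref{m1}) is therefore possible if and only if $q^2\log p=o(n)$. One pass of XI-SIS attains the optimal rate.

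\section{Examples}\label{sec4}

The simulation design of Chen (2020) has $\Sigma_{ij}=0.5^{|i-j|}$, so $\kappa=9$ works for every $p$. Components such as $x^3$, $e^x$, $\sin(8x)$ and $\cos(8x^2)$ have $O(\log n)$ monotone pieces on $|x|\le(\log n)^{1/2}$, and hence are resolvable for large $n$. Cauchy errors are allowed. In the first three examples below the predictors are standard normal.

\begin{description}
\item[E1:] Let $Y=X_1+\dots+X_q$ with independent predictors. Proposition~\ref{range} gives $\xi=1$ and $\sum_j\omega_j\to\sqrt3/\pi\approx0.55$. The lower constant in Theorem~\ref{t1} cannot exceed this value.
\item[E2:] Let $Y=X_1+aX_2$ with independent predictors and $a\downarrow0$.  Then $\omega_2\asymp a^2$ and $L(\{1\})\asymp a$. The square root in Theorem~\ref{t2}(a) is therefore necessary.
\item[E3:] Let $X_1,X_2$ have correlation $\rho\in(0,1)$, and let $Y=X_1-\rho X_2$. Then $\omega_2=0$ although $L(\{1\})>0$, so Theorem~\ref{t2}(a) fails under dependence. As $\rho\to1$ we also have $\omega_1\to0$ while $\xi=1$, so the constant in Theorem~\ref{t1} must depend on $\kappa$.
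\item[E4:] Let $Y$ be the fractional part of the sum of two independent predictors, uniform on $[0,1]$. Then $\omega_1=\omega_2=0$ and $\xi=1$, so monotonicity of $g$ cannot be dropped.
\end{description}

\section{Summary}\label{sec5}

In additive models, the marginal visibility on which screening relies can be proved for Chatterjee's coefficient, in the aggregate form of Theorems~\ref{t1} and~\ref{t2}. This gives guarantees for XI-SIS with no minimal signal and no moments, and the rate is optimal for independent predictors.

Several questions remain. We have not found the best constant in Theorem~\ref{t1}, and we do not claim that the exponent in Theorem~\ref{t2}(b) is sharp. Theorem~\ref{t4} uses highly oscillatory components and a continuous response, so it does not rule out better rates for smooth components or binary responses. Heteroscedastic errors are not covered.

\begin{appendices}

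\section{Two lemmas}

In this appendix $(X_j)_{j\in\I}$ is any Gaussian vector whose covariance matrix $\Gamma$ has condition number at most $\kappa$. Put $D_j=f_j(X_j)-f_j(X_j')$ and $D=\sum_jD_j=S-S'$. For $a>0$ define
\[
b_a(x)=\max\{-1,\min(x/a,1)\},\qquad T_a=\sum_jb_a(D_j),\qquad v(a)=\sum_jE\,b_a(D_j)^2 .
\]
The function $v$ is continuous and nonincreasing, with $v(0+)=\sum_j\pr(D_j\ne0)$ and $v(\infty)=0$.

We use three known facts about functions $g_j$ of the pairs $(X_j,X_j')$. The first is
\begin{equation}\label{F1}
\kappa^{-1}\sum_j\var\,g_j\le\var\sum_jg_j\le\kappa\sum_j\var\,g_j
\end{equation}
(cf. Guo and Zhang 2022). To see it, expand in Hermite polynomials. The terms of degree $r$ give quadratic forms in the $r$th entrywise power of the correlation matrix. By Schur's product theorem, this power has eigenvalues in $[\kappa^{-1},\kappa]$.

The other two follow from Theorem~1 of Chen et al. (2015). It states that if jointly Gaussian blocks $G_i$ have covariance matrix at most $s$ times its block diagonal part, then $E\prod_ig_i(G_i)\le\prod_i\{Eg_i(G_i)^s\}^{1/s}$ for $g_i\ge0$. For the blocks $(X_j,X_j')$ we may take $s=\kappa$, so
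\begin{equation}\label{F2}
E\prod_jg_j\le\prod_j(Eg_j^\kappa)^{1/\kappa}\qquad(g_j\ge0).
\end{equation}
For two blocks, the block diagonal part of $\Gamma$ is $(\Gamma+J\Gamma J)/2\succeq(1+1/\kappa)\Gamma/2$, where $J$ is a diagonal sign matrix. Hence events $\mathcal E_1,\mathcal E_2$ determined by disjoint sets of pairs satisfy
\begin{equation}\label{F3}
\pr(\mathcal E_1\cap\mathcal E_2)\le\{\pr(\mathcal E_1)\pr(\mathcal E_2)\}^{(1+1/\kappa)/2}.
\end{equation}

The first lemma says that clipping nearly commutes with summation when $v(a)$ is small.

\begin{lemma}\label{lin}
Let $\theta=1/(4\kappa)$. If $v(a)\le1$, then $E|T_a-b_a(D)|^r\le Cv(a)^{1+\theta}$ for $r=1,2$. Consequently there is $\eta_0\in(0,1)$, depending only on $\kappa$, such that
\[
v(a)/(2\kappa)\le E\,b_a(D)^2\le Cv(a)\qquad\text{whenever }v(a)\le\eta_0 .
\]
\end{lemma}

\noindent{\it Proof.} Rescale so that $a=1$, omit the subscript, and assume $v=v(1)>0$. Let $V_j$ be symmetrically distributed functions of the pairs with $|V_j|\le\tau$ and $\sum_jEV_j^2\le v$. By (\ref{F2}), for $\lambda\ge0$,
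\[
E\exp\Big(\lambda\sum_jV_j\Big)\le\exp\left\{ve^{\kappa\lambda\tau}/(\kappa\tau^2)\right\}.
\]
Taking $V_j=b(D_j)$ and $\tau=\lambda=1$ gives $Ee^{|T|}\le C$.

Now let $\tau=1/(2\kappa)$ and $u=v^{1/(3\kappa)}$. For $B\subset\I$ put $N_B=\max(|\sum_{j\in B}D_j|,\max_{j\in B}|D_j|)$. By (\ref{F1}) and Chebyshev's inequality, $\pr(N_B>x)\le Cv/x^2$ for $0<x\le1$. The following three cases cover all outcomes.

(i) All $|D_j|\le\tau$. Then $T=b(D)$ unless $|D|>1$. Apply the exponential bound with $V_j=D_jI(|D_j|\le\tau)$ and $\lambda=2\log(1/v)$. It shows that this exception has probability at most $Cv^2$.

(ii) Some $j$ has $|D_j|>\tau$ and $N_{\I\setminus\{j\}}\le u$. This has probability at most $Cv$. With $y=D-D_j$, we have $|T-b(D)|=|b(D_j)+y-b(D_j+y)|\le u$.

(iii) Some $j$ has $|D_j|>\tau$ and $N_{\I\setminus\{j\}}>u$. Let $B$ be a uniformly random subset of $\I$. With probability at least $1/4$ over $B$, we have $j\in B$ and $N_{\I\setminus B}>u/2$. By (\ref{F3}), this case has probability at most
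\[
4\max_B\pr(N_B>\tau,\ N_{\I\setminus B}>u/2)\le C(v/u)^{1+1/\kappa}\le Cv^{1+1/(3\kappa)} .
\]

Case (ii) contributes at most $Cuv$ to either moment. All moments of $T$ are bounded, so by H\"older's inequality cases (i) and (iii) contribute at most $Cv^{1+\theta}$. The last assertion follows because $v/\kappa\le ET^2\le\kappa v$ by (\ref{F1}). \hfill$\square$

\begin{lemma}\label{cross}
Let $h:\mathbb R\to[0,1]$ be nondecreasing. Put $\Delta h=h(S)-h(S')$, $\gamma=E|\Delta h|$ and $\mathcal W=\sum_j\var\,E\{h(S)\mid X_j\}$. Then
\[
E\{\Delta h\,b_a(D)\}\ge\gamma\inf_xE\,b_a(|S-x|),\qquad E(\Delta h\,T_a)\le\{2\mathcal Wv(a)\}^{1/2}.
\]
\end{lemma}

\noindent{\it Proof.} Since $h$ is an average of indicators of upper half-lines, it suffices to prove the first bound for one such indicator, with endpoint $x$. Given that $S$ lies in the half-line and $S'$ does not, $D\ge\max(|S-x|,|S'-x|)$. The conditional mean of $b_a(D)$ is thus at least the larger of the conditional means of $b_a(|S-x|)$ on the two sides. This is at least $Eb_a(|S-x|)$. For the second bound, condition the $j$th term on $(X_j,X_j')$ and apply the Cauchy--Schwarz inequality. \hfill$\square$

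\section{Proof of Theorem~\ref{t1}}

Write $h_t(x)=\pr(x+\epsilon\ge t)$, so that $\pr(Y\ge t\mid X)=h_t(S)$. The proof has five steps.

\medskip\noindent{\bf Step 1:} The upper bounds.

Fix $t$, and put $g_j=\pr(Y\ge t\mid X_j)$ and $g_A=\pr(Y\ge t\mid X_A)$. By (\ref{F1}),
\[
\sum_{j\in A}\var\,g_j=\text{cov}\Big(g_A,\sum_{j\in A}g_j\Big)\le\Big(\kappa\,\var\,g_A\sum_{j\in A}\var\,g_j\Big)^{1/2}.
\]
Thus $\sum_{j\in A}\var\,g_j\le\kappa\,\var\,g_A$, and we integrate over $t$.

It remains to prove $\sum_{j\in\I}\omega_j\ge c\xi$. The lower bound for general $A$ when $\kappa=1$ then follows by absorbing the components outside $A$ into $\epsilon$.

\medskip\noindent{\bf Step 2:} Discretize the scales of the error.

Let $R$ be the range of three copies of $\epsilon$, and put $\psi(r)=\pr(R<r)$. By Proposition~\ref{range}, $\xi=E\psi(|D|)$. For $r>0$ let $\chi(r)=\sum_ip_i^3$, where $p_i=\pr\{ir\le\epsilon<(i+1)r\}$. Three points with range below $r$ lie in two adjacent cells. Together with H\"older's inequality, this gives
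\[
\chi(r)\le\psi(r)\le8\chi(r),\qquad\chi(mr)\le m^2\chi(r)\quad(m=1,2,\dots).
\]
Hence $\psi(a)\le32(a/r)^2\psi(r)$ for $a\ge r$. Define $\bar\psi(r)=\sup_{a>0}\psi(a)\min(r^2/a^2,1)$. Then $\psi\le\bar\psi\le\min(32\psi,1)$. Moreover, $\bar\psi$ is nondecreasing and $\bar\psi(r)/r^2$ is nonincreasing, so $\bar\psi$ is continuous on $(0,\infty)$.

Fix $\eta\le\eta_0$, to be chosen in Step 4. If $v(0+)>\eta$, choose $a_0$ with $v(a_0)=\eta$. Otherwise let $a_0>0$ be arbitrary. Using a standard device of interpolation theory (Brudnyi and Krugljak 1991), let $a_{k+1}$ be the smallest $a$ such that
\[
\bar\psi(a)\ge4\bar\psi(a_k)\qquad\text{and}\qquad\bar\psi(a)/a^2\le\bar\psi(a_k)/(4a_k^2).
\]
Stop when there is no such $a$, which happens after finitely many steps. Abbreviate $\psi_k=\bar\psi(a_k)$, $v_k=v(a_k)$, $b_k=b_{a_k}$ and $T_k=T_{a_k}$. Put $M=\sum_k\psi_kv_k$, which we may assume positive.

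One of the two defining inequalities is an equality at $a_{k+1}$. So on $[a_k,a_{k+1}]$, either $\bar\psi(r)\le4\psi_k$ or $\bar\psi(r)\le4\psi_{k+1}r^2/a_{k+1}^2$. Beyond the last $a_k$ we have $\bar\psi<4\psi_k$. Therefore
\begin{equation}\label{disc}
\bar\psi(r)\le4\sum_k\psi_kb_k(r)^2\qquad(r\ge a_0).
\end{equation}
Since $\psi(0)=0$, Lemma~\ref{lin} yields
\begin{equation}\label{xiM}
\xi\le\psi_0\,\pr(0<|D|<a_0)+CM .
\end{equation}

\medskip\noindent{\bf Step 3:} Construct a test function at each scale.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of a further copy $(S'',\epsilon'')$, and set $t=S''+\epsilon''$, which has law $\mu$. In this space define
\[
H=h_t(S)-h_t(S'),\qquad w_k=\pr(|\epsilon'-\epsilon''|\le a_k\mid\epsilon'').
\]
The element $H$ is random through $(X,X')$, while $w_k$ is fixed. We claim that
\begin{equation}\label{three}
\|w_k\|^2\le C\psi_k,\qquad\|H\|^2\le9\psi(|D|),\qquad E\{\langle H,w_k\rangle b_k(D)\}\ge c\,\psi_kv_k .
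\end{equation}

The first bound holds because $\|w_k\|^2\le\pr(R\le2a_k)$.

For the second, $\|H\|^2$ is the probability that two copies of $\epsilon$ both fall between $t-S$ and $t-S'$. Fix $S''$ and use cells of length $|D|>0$. If $\epsilon''$ is in cell $i$, both copies must lie in three consecutive cells at a fixed offset from $i$. H\"older's inequality bounds the probability by $9\chi(|D|)$.

For the third, $H$ has the sign of $D$, so the expectation equals
\[
E\big\{b_k(|S-S'|)\,I(S''+\epsilon''-\epsilon\text{ lies between }S\text{ and }S')\,I(|\epsilon'-\epsilon''|\le a_k)\big\}.
\]
The endpoints may be included because $Y$ is continuous. Condition on the ordered values of $S,S',S''$, and suppose that their range $r$ is positive. With probability $1/3$, $S''$ is the middle value. Then $|S-S'|=r$, and one of the two gaps next to $S''$ has length at least $r/2$.

Split each cell of length $a_k$ into $\lceil2a_k/r\rceil$ equal parts. Consider the event that $\epsilon,\epsilon',\epsilon''$ share a cell and $\epsilon,\epsilon''$ share a part. By the Cauchy--Schwarz inequality, its probability is at least
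\[
\chi(a_k)/\lceil2a_k/r\rceil\ge\chi(a_k)b_k(r)/3 .
\]
The event is symmetric in $\epsilon$ and $\epsilon''$. So on at least half of it, $\epsilon''-\epsilon$ is zero or points into the longer gap, and both indicators equal one. The expectation is thus at least $\chi(a_k)Eb_k(r)^2/18\ge\chi(a_k)Eb_k(D)^2/18$. Lemma~\ref{lin} completes the proof of (\ref{three}).

\medskip\noindent{\bf Step 4:} Make the test function additive.

By (\ref{disc}) and (\ref{three}),
\[
\|H\|\le3\psi_0^{1/2}+6\Big\{\sum_l\psi_lb_l(D)^2\Big\}^{1/2},
\]
and the last term has second moment at most $CM$. Use both moments in Lemma~\ref{lin}, together with $\psi_0v_k\le M$, to obtain
\begin{align*}
E\big|\langle H,w_k\rangle\{T_k-b_k(D)\}\big|
&\le C\psi_k^{1/2}\big\{\psi_0^{1/2}v_k^{1+\theta}+M^{1/2}v_k^{(1+\theta)/2}\big\}\\
&\le C(M\psi_k)^{1/2}\min(\eta,M/\psi_k)^{(1+\theta)/2}.
\end{align*}
Because $\psi_{k+1}\ge4\psi_k$, these bounds increase geometrically while $\psi_k\le M/\eta$ and decrease geometrically afterwards. Their sum is at most $C\eta^{\theta/2}M$.

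No constant so far depends on $\eta$. Put $\Phi(x)=\sum_kw_kb_k(x)$, so that $\sum_j\Phi(D_j)=\sum_kw_kT_k$. For a small $\eta$ depending only on $\kappa$, (\ref{three}) now gives
\begin{equation}\label{low}
\sum_{j\in\I}E\langle H,\Phi(D_j)\rangle\ge cM .
\end{equation}

\medskip\noindent{\bf Step 5:} Conclude.

We have $\|\Phi(x)\|\le C\sum_k\psi_k^{1/2}|b_k(x)|$. By the choice of the $a_k$, these terms at least double while $a_k\le|x|$ and at least halve afterwards. Hence $\|\Phi(x)\|^2\le C\sum_k\psi_kb_k(x)^2$, and so $\sum_jE\|\Phi(D_j)\|^2\le CM$.

Also, $E\|E(H\mid X_j,X_j')\|^2=2Q_j=\omega_j/3$. By the Cauchy--Schwarz inequality, the left side of (\ref{low}) is at most $C(M\sum_{j\in\I}\omega_j)^{1/2}$. Thus $\sum_{j\in\I}\omega_j\ge cM$.

If $v(0+)>\eta$, then $\psi_0\le M/\eta$, and (\ref{xiM}) gives $\xi\le CM$. Otherwise (\ref{xiM}) gives $\xi\le\pr(0<|D|<a_0)+C\sum_{j\in\I}\omega_j$, and we let $a_0\downarrow0$. \hfill$\square$

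\section{Proof of Theorem~\ref{t2}}

We use the notation of Lemma~\ref{cross}. In Steps 1--3 the predictors are independent.

\medskip\noindent{\bf Step 1:} An exact comparison.

Let $b$ be $b_a$ or the sign function. We claim that for independent symmetric variables $V_j$ with sum $V$, and any bounded nondecreasing $k$,
\[
E\{k(V)b(V)\}\le E\Big\{k(V)\sum_jb(V_j)\Big\}.
\]
Consider first two summands, with absolute values $x\ge y$. By symmetry we may replace $k$ by its odd part, which is nondecreasing and nonnegative on $[0,\infty)$. Twice the difference of the two sides is
\[
k(x+y)\{b(x)+b(y)-b(x+y)\}+k(x-y)\{b(x)-b(y)-b(x-y)\}.
\]
The first brace is nonnegative, so this is at least $k(x-y)\{2b(x)-b(x+y)-b(x-y)\}$. This is nonnegative because $b$ is concave on $[0,\infty)$. In general, apply this case to $V_1$ and $V-V_1$, and then apply the induction hypothesis to $k(V_1+\cdot)$ given $V_1$.

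Now condition on the unordered pairs $\{X_j,X_j'\}$. The $D_j$ are then independent and symmetric, and $\Delta h$ is a nondecreasing function of $D$. Therefore
\begin{equation}\label{comp}
E\{\Delta h\,b(D)\}\le E\Big\{\Delta h\sum_jb(D_j)\Big\}.
\end{equation}

\medskip\noindent{\bf Step 2:} If $v(a)=2$, then $Eb_a(|S-x|)\ge2/5$ for all $x$.

We use the Fourier method of Esseen (1966). Take $a=1$. The function $(1-|y|)_+$ is the characteristic function of a probability measure $\nu$. Since $z\le e^{-(1-z^2)/2}$,
\[
E(1-|S-x|)_+\le\int|Ee^{iuS}|\,d\nu(u)\le\int\exp\Big\{-\frac12\sum_jE(1-\cos uD_j)\Big\}d\nu(u).
\]
The exponent is the average of $-(1-\cos uz)/\min(z^2,1)$ under the probability measure $\frac12\min(z^2,1)\sum_j\pr(|D_j|\in dz)$. By Jensen's inequality, the right side is at most $\sup_{z>0}E(1-|P_z|)_+$. Here $P_z$ is a symmetric compound Poisson variable with jumps $\pm z$ and total rate $1/\min(z^2,1)$.

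If $z\ge1$, then $E\min(|P_z|,1)$ is at least the probability of an odd number of jumps, which is $(1-e^{-2})/2>2/5$. If $z<1$, use the elementary bounds
\[
\min(|y|,1)\ge\frac{1-\cos(5y/2)}2,\qquad\frac{1-\cos(5z/2)}{z^2}\ge1-\cos(5/2)>1.8 .
\]
They give $E\min(|P_z|,1)\ge(1-e^{-1.8})/2>2/5$.

\medskip\noindent{\bf Step 3:} Prove (\ref{gini}) and part (a).

If $v(0+)>2$, choose $a$ with $v(a)=2$. Then Lemma~\ref{cross}, (\ref{comp}) and Step 2 give $2\gamma/5\le2\mathcal W^{1/2}$. If $v(0+)\le2$, then (\ref{comp}) with the sign function and the Cauchy--Schwarz inequality give $\gamma\le2\mathcal W^{1/2}$. This proves (\ref{gini}).

Let $h_t(x)=\pr\{g(x+\epsilon)\ge t\}$. Write $S=S_1+S_2$, where $S_1$ collects the components in $A$, and put $\bar h_t(x)=Eh_t(S_1+x)$. Since $h_t$ is monotone with values in $[0,1]$,
\[
2E\,\var\{h_t(S)\mid X_A\}\le E|h_t(S_1+S_2)-h_t(S_1+S_2')|=E|\bar h_t(S_2)-\bar h_t(S_2')| .
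\]
By (\ref{gini}), this is at most $5[\sum_{j\notin A}\var\,\pr(Y\ge t\mid X_j)]^{1/2}$. Integrating over $t$ and using Jensen's inequality gives $2\delta L(A)\le5(\delta\sum_{j\notin A}\omega_j)^{1/2}$.

\medskip\noindent{\bf Step 4:} Prove part (b).

Return to the setting of Lemma~\ref{cross}, with $\gamma>0$. Since $v(0+)\ge\pr(D\ne0)\ge\gamma$, we can choose $a$ with $v=v(a)=c_0\gamma^{4\kappa}$, where $c_0\le\eta_0$. By subadditivity and Lemma~\ref{lin},
\[
Eb_a(|S-x|)\ge Eb_a(|D|)/2\ge v/(4\kappa)\qquad\text{for all }x.
\]
For small $c_0$, the two lemmas give
\[
(2\mathcal Wv)^{1/2}\ge E(\Delta h\,T_a)\ge\gamma v/(4\kappa)-Cv^{1+\theta}\ge\gamma v/(8\kappa).
\]
Hence $\gamma\le C\mathcal W^{1/(4\kappa+2)}$.

Given $X_A$, the other predictors are Gaussian, and their covariance matrix has condition number at most $\kappa$. So we may apply this bound conditionally to $h_t(S)$. The conditional variance is at most $\gamma/2$, and $\int E\mathcal W\,d\mu=\sum_{j\in\I\setminus A}(Q_{A\cup\{j\}}-Q_A)$. Jensen's inequality finishes the proof. \hfill$\square$

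\section{Proof of Theorem~\ref{t3}}

Let $F$ and $\widehat F$ be the distribution function of $Y$ and its empirical version. The denominator of $\widehat\omega_j$ does not depend on $j$. So XI-SIS keeps the predictors with the largest scores
\[
s_j=\delta-\frac1{2n}\sum_{i<n}|\widehat F(Y_{(i+1)})-\widehat F(Y_{(i)})| .
\]
Let $s_j^*$ be the same expression with $F$ in place of $\widehat F$.

\medskip\noindent{\bf Step 1:} Concentration.

Changing one observation changes $s_j^*$ by at most $1/n$, and $|s_j-s_j^*|\le\|\widehat F-F\|_\infty$. The inequalities of McDiarmid (1989) and Massart (1990) bound each of $\pr(|s_j^*-Es_j^*|>x)$ and $\pr(\|\widehat F-F\|_\infty>x)$ by $2e^{-2nx^2}$. Thus, with probability at least $1-4/p$,
\[
\max_j|s_j-Es_j^*|\le2(\log p/n)^{1/2}.
\]

\medskip\noindent{\bf Step 2:} The mean.

Fix $j$. Put $G_x(t)=\pr(Y\ge t\mid X_j=x)$ and $G=EG_{X_j}$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We have $|F(y)-F(y')|=\int|I(y\ge t)-I(y'\ge t)|\,d\mu(t)$. Two independent Bernoulli variables with means $u$ and $w$ differ with probability $u(1-u)+w(1-w)+(u-w)^2$. Conditioning on the order statistics $x_1<\dots<x_n$ of the $j$th predictor therefore gives
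\[
|Es_j^*-(Q_j-B_j)|\le\frac1{4n},\qquad B_j=\frac1{2n}E\sum_{i<n}\|G_{x_{i+1}}-G_{x_i}\|^2 .
\]
We claim that $B_j\le Q_j/2+Cn^{-1/2}$. For $j\notin\I$ we use $f_j=0$, which is resolvable.

Given $X_j=x$ or $X_j=x'$, the other predictors are Gaussian with a common covariance matrix. The squared Mahalanobis distance between their means is $\{(\Sigma^{-1})_{jj}-1\}(x-x')^2$. The two laws are thus within $\kappa^{1/2}|x-x'|$ in total variation, and
\begin{equation}\label{tv}
G_{x'}(t)-G_x(t)\ge-\kappa^{1/2}|x-x'|\qquad\text{whenever }f_j(x')\ge f_j(x).
\end{equation}

We now split the sum in $B_j$, each term of which is at most one. By (\ref{tv}) and telescoping, the pairs lying within a single arc or step contribute at most $n^{1/2}+2\kappa^{1/2}(x_n-x_1)$ in total. This has mean at most $Cn^{1/2}$. The pairs that meet the remainder, or that enter or leave an arc, number at most $4n^{1/2}$ on average.

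Every other pair joins two steps. Bound its term by $2\|G_{x_i}-G\|^2+2\|G_{x_{i+1}}-G\|^2$, and note that each step occurs in at most two such pairs. For $x$ in a step $J$, (\ref{tv}) gives
\[
\|G_x-G\|^2\le\frac n4E\{\|G_{X_j}-G\|^2I(X_j\in J)\}+2\kappa^{1/2}\,\text{length}(J).
\]
All steps but the two outermost lie in $|x|\le(2\log n)^{1/2}$, and those two contribute $O(1)$. So these pairs contribute at most $nQ_j+Cn^{1/2}$, which proves the claim.

\medskip\noindent{\bf Step 3:} Conclude.

On the event of Step 1, with $e_n=C(\log p/n)^{1/2}$,
\[
Q_j/2-e_n\le s_j\le Q_j+e_n\qquad\text{for all }j .
\]

For (a), suppose that some $j\in\I$ is discarded. Since $d\ge q$, some $l\notin\I$ is kept, and $Q_l=0$ by independence. Then $s_j\le s_l\le e_n$, so $Q_j\le4e_n$. Theorem~\ref{t2}(a) gives $L(\widehat\I)\le5\delta^{-1}(qe_n)^{1/2}$.

For (b), the $q$ largest scores in $\widehat\I$ sum to at least $\sum_{j\in\I}s_j$. Hence
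\[
\sum_{j\in\widehat\I}Q_j\ge\frac12\sum_{j\in\I}Q_j-2qe_n .
\]
Apply Theorem~\ref{t1} to both sums. \hfill$\square$

\section{Proof of Theorem~\ref{t4}}

\noindent{\bf Step 1:} A random model.

Take independent predictors, and divide the range of each into $m=[n/4]$ equiprobable cells. Let $r=\lceil q/2\rceil$, and for a small constant $c_0\in(0,1)$ put
\[
a^2=c_0\min\{(\log p/n)^{1/2},1/q\},\qquad\ell=aq^{1/2}=c_0^{1/2}\min\{(q^2\log p/n)^{1/4},1\}.
\]
The first $r$ predictors get {\it strong} components, with independent $N(0,1/r)$ values on the cells. From the other indices form $q-r$ disjoint groups, each of size at least $p/n$. One uniformly chosen predictor in each group gets a {\it weak} component, with independent $N(0,a^2)$ values. Let $\epsilon\sim N(0,n^{-4})$. Every component is resolvable.

Let $K_j$ be the $n\times n$ matrix indicating which observations share a cell of $X_j$. Given the predictors and the weak indices, the response vector is centered normal with covariance matrix
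\[
n^{-4}I_n+r^{-1}\sum_{j\le r}K_j+a^2\sum_{j\text{ weak}}K_j .
\]
For large $n$, an observation is alone in its cell with probability $(1-1/m)^{n-1}\ge e^{-5}$, independently across predictors. Since $r\ge(\log n)^2/2$, Hoeffding's inequality shows that, with probability tending to one, every observation is alone for at least $e^{-6}r$ strong predictors. On this event, $r^{-1}\sum_{j\le r}K_j\succeq e^{-6}I_n$. The strong components thus act as noise that cannot be removed.

\medskip\noindent{\bf Step 2:} Many weak components are missed.

Fix a group. Condition on the strong predictors, within the above event, and on the weak indices of the other groups. Let $P_j$ be the law of the data when the weak index $J$ of this group equals $j$. Let $P_0$ be the law with that component deleted. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
\[
\text{KL}(P_j\,\|\,P_0)\le\tfrac14e^{12}a^4E\|K_j\|_F^2\le Ca^4n\le Cc_0^2\log p .
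\]
If the data had law $P_0$ independently of $J$, the event $J\in\widehat A$ would have probability at most $n^2/p\le p^{-1/2}$. As in the proof of Fano's inequality, data processing gives
\[
\tfrac12\,\pr(J\in\widehat A)\log p\le Cc_0^2\log p+\log2 .
\]
So this conditional probability is at most $1/10$ for small $c_0$ and large $n$. By Markov's inequality, at least half of the weak predictors are discarded with probability at least $4/5-o(1)$.

\medskip\noindent{\bf Step 3:} Missing them is costly.

With probability tending to one, the random components have two properties.

First, each has variance within a factor two of its nominal value $\sigma^2\in\{1/r,a^2\}$, and fourth central moment at most $C\sigma^4$. Indeed, this fails for a given component with probability $O(n^{-2})$, by the fourth moment bound for averages of $m$ independent terms.

Second, $1-\xi\le n^{-1/2}$. To see this, note that $X_1$ and $X_1'$ share a cell with probability $1/m$. Otherwise $D$ is conditionally normal with variance at least $2/r$. Proposition~\ref{range} gives $E(1-\xi)\le1/m+Cr^{1/2}n^{-2}\le C/n$, and Markov's inequality applies.

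Fix such components and any set $A$ that omits at least half of the weak predictors. Write $Y=Z+W$, where $Z$ is the sum of the components in $A$. The omitted weak components contribute to $W-W'$ an independent symmetric summand with variance of order $\ell^2$ and fourth moment at most $C\ell^4$. By the Paley--Zygmund inequality and symmetry, the range $R$ of three copies of $W$ satisfies $\pr(R\ge c\ell)\ge c$.

Also $\var\,Z\le4$, so $Z$ lies in an interval of length $8$ with probability at least $3/4$. Splitting this interval into cells and using the Cauchy--Schwarz inequality gives $\pr(|Z-Z'|\le x)\ge cx$ for $0<x\le1$. By Proposition~\ref{range},
\[
L(A)=\pr(|Z-Z'|\le R)-(1-\xi)\ge c\ell-n^{-1/2}\ge c\ell/2
\]
for large $n$, because $\ell\ge c_0^{1/2}n^{-1/4}$.

Thus $L(\widehat A)\ge c\ell/2$ with probability at least $4/5-o(1)$ under the random model. For some fixed model, this probability is at least $1/2$. \hfill$\square$

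\end{appendices}

\section*{References}

\refmark Auddy, A., Deb, N., and Nandy, S. (2021). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. {\it arXiv:2104.15140}.

\refmark Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. {\it The Annals of Statistics}, {\bf 49}, 3070--3102.

\refmark Blais, E., O'Donnell, R., and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. {\it Machine Learning}, {\bf 80}, 273--294.

\refmark Brudnyi, Yu. A. and Krugljak, N. Ya. (1991). {\it Interpolation Functors and Interpolation Spaces}. North-Holland, Amsterdam.

\refmark B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. {\it arXiv:2410.11418}.

\refmark Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. {\it Electronic Journal of Statistics}, {\bf 11}, 2321--2357.

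\refmark Chatterjee, S. (2021). A new coefficient of correlation. {\it Journal of the American Statistical Association}, {\bf 116}, 2009--2022.

\refmark Chen, L.-P. (2020). A note of feature screening via rank-based coefficient of correlation. {\it arXiv:2008.04456}.

\refmark Chen, S., Peng, H., and Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. {\it arXiv:2603.27085}.

\refmark Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\it Advances in Mathematics}, {\bf 280}, 643--689.

\refmark Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. {\it Scandinavian Journal of Statistics}, {\bf 40}, 21--41.

\refmark Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, {\bf 5}, 210--216.

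\refmark Fan, J., Feng, Y., and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. {\it Journal of the American Statistical Association}, {\bf 106}, 544--557.

\refmark Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\it Journal of the Royal Statistical Society, Series B}, {\bf 70}, 849--911.

\refmark Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. {\it Combinatorica}, {\bf 14}, 35--50.

\refmark Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. {\it Stochastic Processes and their Applications}, {\bf 150}; {\it arXiv:1904.12897}.

\refmark Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. {\it Journal of the American Statistical Association}, {\bf 107}, 1129--1139.

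\refmark Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it The Annals of Probability}, {\bf 18}, 1269--1283.

\refmark McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.

\refmark Shi, H., Drton, M., and Han, F. (2022). On the power of Chatterjee's rank correlation. {\it Biometrika}, {\bf 109}, 317--333.

\refmark Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. {\it arXiv:1406.0052}.

\end{document}
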